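\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{condF}{Condition F}
\newtheorem*{condP}{Condition P}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\title{A Bernstein--von Mises theorem and exact credible intervals for a monotone density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet process mixture of uniforms is the standard Bayesian model for a monotone density, but simulations show that its pointwise credible intervals can be unreliable. I prove a Bernstein--von Mises theorem for this posterior at any fixed point where the true density is smooth and has a negative derivative. Locally, the posterior is that of a regular histogram whose bins are determined by the data, yet are asymptotically independent of the sampling errors within them. As a consequence, if each posterior draw is replaced by the polygon through the midpoints of its steps, then credible intervals for the density and its derivative have asymptotically exact coverage, with no tuning or inflation. I also find the precise coverage of the ordinary $100(1-\gamma)\%$ interval. It is asymptotic to $z_{1-\gamma/2}/\sqrt{\log n}$, whatever the true density, the precision parameter and the base measure.
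\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that $X_1,\ldots,X_n$ are independent draws from a non-increasing density $f^\star$ on $(0,\infty)$, and that an interval estimate of $f^\star(x_0)$ is wanted at a given $x_0>0$. For the maximum likelihood estimator of \citet{grenander}, the limit distribution at $x_0$ has been known since \citet{prakasarao}. The usual Bayesian approach writes the density as a scale mixture of uniforms \citep{williamson} and gives the mixing distribution a Dirichlet process prior \citep{ferguson,brunner.lo}. Credible intervals are then easy to compute, but much less is known about them.

\citet{salomond} proved that this posterior concentrates at the rate $(\log n/n)^{1/3}$ in Hellinger distance, and at the rate $(\log n/n)^{2/9}$ at a point. He observed that a sharp pointwise result would call for something close to a Bernstein--von Mises theorem, which is very difficult for mixture models; see also \citet{jmp}. \citet{martin} examined coverage by simulation, while comparing the Dirichlet process with an empirical prior centered at Grenander's estimator. The nominal 95\% Dirichlet process intervals had coverage as low as 0.64, and in an example he traced their misses to the roughness of the posterior. His empirical Bayes intervals tended to be shorter and yet to cover more often. This suggests that the trouble with the Dirichlet process is the location of its intervals, not their length. It raises two questions: what does this posterior look like near $x_0$, and can valid intervals be extracted from it?

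The published coverage results under monotonicity concern a different construction. \citet{cg2021,cg2022} project draws from an unconstrained conjugate posterior onto the monotone functions, and obtain intervals with length of order $n^{-1/3}$ whose level can be recalibrated to give a prescribed limiting coverage. In other nonparametric problems there are positive results \citep[e.g.,][]{castillo.nickl} and negative ones \citep[e.g.,][]{cox}. Among the latter, \citet{reiss.sh} show that a piecewise constant prior can lead to zero limiting coverage for a functional of a sloping support boundary. None of these results applies to a mixture whose number of components and locations are learned from the data.

Here I answer both questions, assuming smoothness only near $x_0$. Section~\ref{S:prior} describes the prior and a simple interpolation of its draws. Section~\ref{S:main} states a Bernstein--von Mises theorem for the steps of a posterior draw, shows that interpolated draws give exact limiting coverage, and gives the precise asymptotic coverage of the ordinary intervals. The proofs, in Section~\ref{S:proofs}, treat the posterior as a one-dimensional Gibbs measure in a random environment. Section~\ref{S:discuss} discusses what remains open.

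\section{The prior and its steps}
\label{S:prior}

For a probability measure $\theta$ on $(0,\infty)$, let
\[ f(x)=f_\theta(x)=\int \mu^{-1}1(x\le\mu)\,\theta(d\mu). \]
The prior is $\theta\sim\DP(\alpha)$, where $\alpha$ is a fixed finite measure, i.e., the precision parameter times the base distribution. Write $\Pi^n$ for the posterior. The following conditions are in force throughout.

\begin{condF}
The non-increasing density $f^\star$ has a H\"older continuous derivative, with any positive exponent, near $x_0$, and $b:=-(f^\star)'(x_0)>0$. Write $a=f^\star(x_0)$, which is then positive.
\end{condF}

\begin{condP}
The measure $\alpha$ has a positive, H\"older continuous density $\alpha'$ near $x_0$, and $\alpha([X_1,\infty))>0$ almost surely.
\end{condP}

The last requirement only ensures that the posterior is defined. There are no tail conditions, and $f^\star$ may be unbounded. The relevant scales are
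\begin{equation}
\label{eq:scales}
h=h_n=\Bigl(\frac{4a\log n}{b^2n}\Bigr)^{1/3},\qquad
\sigma=\sigma_n=\Bigl(\frac{a}{nh}\Bigr)^{1/2}=\Bigl(\frac{ab}{2n}\Bigr)^{1/3}(\log n)^{-1/6}.
\end{equation}
Thus $\sigma$ is the standard error of a histogram with bin width $h$.

Call an atom of $\theta$ a {\em knot} if its mass exceeds $1/n$. Label the midpoints between consecutive knots so that
\[ \cdots<u_{-1}<u_0\le x_0<u_1<\cdots. \]
The {\em interpolated draw} $\bar f$ is the polygon through the points $(u_j,f(u_j))$. In particular,
\begin{equation}
\label{eq:polygon}
\bar f'(x_0)=\frac{f(u_1)-f(u_0)}{u_1-u_0},\qquad \bar f(x_0)=f(u_0)+(x_0-u_0)\bar f'(x_0).
\end{equation}
The midpoints used below exist with posterior probability tending to one, and quantities involving a missing midpoint can be defined arbitrarily.

\begin{remark}
The polygon can be computed from existing posterior samples, and does not involve $a$, $b$ or a bandwidth. The threshold $1/n$ serves only to discard the infinitely many negligible atoms. Joining midpoints is the classical frequency polygon construction \citep{scott}, applied here to each draw with its own bins. Correcting posterior draws one at a time is also the idea behind the projection method above, and behind the corrections for smooth functionals in \citet{yiu}.
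\end{remark}

\section{Posterior shape and coverage}
\label{S:main}

For $u\in[0,1]$ and $z=(z_j)_{|j|\le k}$, define the probability measure
\[ \mathcal N(u,z)=\bigotimes_{|j|\le k}\bigl\{\delta_{j-u}\otimes\nm(z_j,1)\bigr\}. \]
A posterior distribution is a random probability measure, and its convergence in distribution will refer to the weak topology.

\begin{thm}
\label{thm:bvm}
Under Conditions~F and~P, for every $k\ge1$, the posterior distribution of
\begin{equation}
\label{eq:vector}
\Bigl(\frac{u_j-x_0}{h_n},\ \frac{f(u_j)-f^\star(u_j)}{\sigma_n}\Bigr)_{|j|\le k}
\end{equation}
converges in distribution to $\mathcal N(U,Z)$, where $U\sim\unif(0,1)$ and $Z_j\sim\nm(0,1)$, $|j|\le k$, are all independent.
\end{thm}

The theorem makes three assertions. First, almost all posterior draws share the same regular grid near $x_0$, whose offset $U$ varies from one data set to another. Second, the errors in the heights have a normal posterior distribution, whose covariance matches the sampling covariance of its center. Third, the data-driven choice of the grid leaves no selection effect. For Grenander's estimator, by contrast, standardizing by the length of the fitted step leads to a non-standard limit \citep{deng.han.zhang}.

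Fix $0<p<q<1$. The {\em $(p,q)$-credible interval} for a quantity is the interval between its posterior $p$- and $q$-quantiles. Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(p)$.

\begin{thm}
\label{thm:exact}
Under Conditions~F and~P, the $(p,q)$-credible interval for $\bar f(x_0)$ contains $f^\star(x_0)$ with probability tending to $q-p$. Its length, divided by $\sigma_n$, converges in distribution to
\[ (z_q-z_p)\{U^2+(1-U)^2\}^{1/2}. \]
The $(p,q)$-credible interval for $\bar f'(x_0)$ contains $(f^\star)'(x_0)$ with probability tending to $q-p$.
\end{thm}

Theorem~\ref{thm:bvm} does not determine the behavior of the ordinary interval. The height of a step moves with its midpoint, so the knots must be located to within $o(\sigma_n)$, and not just $o(h_n)$. The next theorem rests on this finer estimate.

\begin{thm}
\label{thm:raw}
Let $Q_n(p)$ be the posterior $p$-quantile of $f(x_0)$, and let $\hat f_n=Q_n(1/2)$. Under Conditions~F and~P,
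\begin{gather}
\sup_z\bigl|\Pi^n\{f(x_0)\le\hat f_n+z\sigma_n\}-\Phi(z)\bigr|\to0\quad\text{in probability},\label{eq:shape}\\
\frac{\hat f_n-f^\star(x_0)}{\sigma_n\sqrt{\log n}}\to\unif(-1,1)\quad\text{in distribution},\label{eq:center}\\
\prob\{Q_n(p)\le f^\star(x_0)\le Q_n(q)\}=\frac{z_q-z_p+o(1)}{2\sqrt{\log n}}.\label{eq:coverage}
\end{gather}
\end{thm}

The ordinary 95\% interval therefore has coverage asymptotic to $z_{0.975}/\sqrt{\log n}$, and no fixed choice of precision parameter or base distribution satisfying Condition~P changes this. The interpolated interval is asymptotically {\em shorter}, by a factor between $2^{-1/2}$ and~1, and has the correct coverage. Its length is $o(n^{-1/3})$, so it is also eventually shorter than intervals based on the limit theory for Grenander's estimator or the projection posterior. This does not conflict with the minimax rate $n^{-1/3}$, because Condition~F asks for more than a bounded derivative.

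\section{Proofs}
\label{S:proofs}

\subsection{General strategy}

Put $\beta=4\log n$, so that $nb^2h^3/a=\beta$ and $bh=\sigma\sqrt\beta$. Informally, a step of width $\ell h$ costs $\beta\ell^3/24$ in log-likelihood, and each knot costs $\frac13\log n=\beta/12$ in log prior mass. The cost per unit length is smallest at $\ell=1$, which explains \eqref{eq:scales}.

Section~\ref{SS:reduce} replaces the posterior near $x_0$ by a Gibbs measure on step functions, driven by Gaussian noise. Section~\ref{SS:gibbs} shows that the steps are regular, that the Gibbs measure is nearly stationary in law, and that two draws have nearly the same knots. Stationarity is what turns averages over locations into statements about the single point $x_0$. Its proof uses the two opposite deformations in the proof by \citet{pfister} of the theorem of \citet{mermin.wagner}. The noise is deformed along with the configuration, in the spirit of work on random-field spin systems \citep{aizenman.wehr,dhp}.

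I will use two standard results. The first is due to \citet{kmt}. If $F_m$ is the empirical distribution function of $m$ independent uniforms then, on an extended probability space, there is a standard Brownian bridge $B_0$ such that, for universal constants $c,C>0$,
\begin{equation}
\label{eq:kmt}
\prob\Bigl\{\sup_u|m\{F_m(u)-u\}-\sqrt m\,B_0(u)|>C\log m+y\Bigr\}\le Ce^{-cy},\quad y>0.
\end{equation}
The second is Gaussian integration by parts \citep[e.g.,][Sec.~1.2]{panchenko}. Let $V$ and $H$ be jointly Gaussian measurable processes with bounded means and variances, with $V$ centered. Let $\av{\cdot}$ average over independent draws $g,g'$ from the probability measure proportional to $e^H$ times a fixed finite measure. Then
\begin{equation}
\label{eq:ibp}
\E\av{V(g)}=\E\av{\mathcal C(g,g)-\mathcal C(g,g')},\qquad \mathcal C(g,g')=\mathrm{Cov}\{V(g),H(g')\}.
\end{equation}

Throughout, $n$ is large, and constants $C$ depend only on $(f^\star,\alpha,x_0)$. The constants $c>0$, and those implicit in $O(\cdot)$, may also depend on parameters such as $R,S,\eps$ that are held fixed as $n\to\infty$. An event is {\em overwhelming} if its probability is $1-O(n^{-c})$.

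\subsection{Reduction to a Gaussian model}
\label{SS:reduce}

Let $G$ be a gamma process with shape measure $\alpha$ and rate~1, and let $T$ be its total mass. Then $\theta=G/T\sim\DP(\alpha)$ is independent of $T$. Put
\[ J(d\mu)=\mu^{-1}G(d\mu),\qquad \lambda(x)=J([x,\infty))=Tf_\theta(x). \]
Let $\tilde\Pi$ have density proportional to $e^{-(n-1)T}\prod_i\lambda(X_i)$ with respect to the law of $G$. Under $\tilde\Pi$, the measure $\theta$ has law $\Pi^n$, and $T$ is an independent gamma variable with shape $n+\alpha(0,\infty)$ and rate $n$. Write $\Lambda(\lambda)=\sum_i\log\lambda(X_i)-n\int\lambda$. A preliminary bound is needed to control boundary values.

\begin{lem}
\label{lem:prelim}
There is a constant $M_0$ such that $\E\,\tilde\Pi\{|\lambda(x)-f^\star(x)|>M_0h\}=O(n^{-1})$, uniformly for $x$ in a neighborhood of $x_0$.
\end{lem}

\begin{proof}
Let $N$ be the counting measure of the data and $F^\star$ the true distribution. Apply Bernstein's inequality to the intervals between the $i/n$-quantiles of $F^\star$. With probability $1-O(n^{-1})$, every interval $D$ then satisfies $|N(D)-nF^\star(D)|\le C[\{nF^\star(D)\log n\}^{1/2}+\log n]$. Work on this event. For any unimodal function $w$ with $0\le w\le s$, integration over its level sets gives
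\begin{equation}
\label{eq:unimodal}
\Bigl|\int w\,dN-n\int wf^\star\Bigr|\le hn\int wf^\star+Csh^{-1}\log n.
\end{equation}
Let $\eta=M_0h/5$ and $\delta=\eta/(2b)$, and take $x$ so close to $x_0$ that $|f^\star-f^\star(x)|\le\eta$ on $[x-\delta,x+\delta]$. Given disjoint intervals $A,A'$ and $s\in[\eta/4,\eta/2]$, let $\lambda_s$ be obtained by rescaling $J$ on $A$ and on $A'$, so that $J(A)$ falls by $s$ and $J(A')$ rises by $s$.

Suppose that $\lambda(x)>f^\star(x)+5\eta$. Let $\xi$ be the first observation above $x$ with $\lambda(\xi)\le\lambda(x)-\eta$, or $\infty$ if there is none. Take $A=[x,\xi)$ and $A'=[x-\delta,x-\delta/2]$, so that $J(A)\ge\eta$. The function $w=\lambda-\lambda_s$ is unimodal, with $0\le w\le s$ and $\int w\ge s\delta/2$. Put $\bar a=f^\star(x)+3\eta$. Then $\lambda_s(X_i)\ge\bar a$ whenever $w(X_i)>0$, so
\[ \Lambda(\lambda_s)-\Lambda(\lambda)\ge n\int w-\bar a^{-1}\int w\,dN, \]
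while $f^\star\le\bar a-2\eta$ wherever $w>0$.

Suppose instead that $\lambda(x)<f^\star(x)-5\eta$. Let $\xi$ be the last observation below $x$ with $\lambda(\xi)\ge\lambda(x)+\eta$, and take $A=[\xi,x)$ and $A'=[x+\delta/2,x+\delta]$. If there is no such observation, take $A=\varnothing$ and only raise $J(A')$. Now $w=\lambda_s-\lambda$ is unimodal, with the same bounds as before. With $\bar a=f^\star(x)-3\eta$, we have $\lambda_s(X_i)\le\bar a$ whenever $w(X_i)>0$, so
\[ \Lambda(\lambda_s)-\Lambda(\lambda)\ge\bar a^{-1}\int w\,dN-n\int w, \]
while $f^\star\ge\bar a+2\eta$ wherever $w>0$. In both cases, for large $M_0$, \eqref{eq:unimodal} gives
\begin{equation}
\label{eq:gain}
\Lambda(\lambda_s)-\Lambda(\lambda)\ge(s/\bar a)\bigl(n\eta\delta/2-Ch^{-1}\log n\bigr)\ge3\log n.
\end{equation}

Given the data, there are at most $2n+2$ possible pairs $(A,A')$. Fix one with $\alpha(A)>0$. Condition on $G$ outside $A\cup A'$, on its normalized restrictions to $A$ and $A'$, and on $u=J(A)+J(A')$. By the independence properties of the gamma process, $y=J(A')$ has conditional density proportional to
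\[ y^{\alpha(A')-1}(u-y)^{\alpha(A)-1}e^{\Lambda}. \]
Call $y$ bad if it produces one of the two deviations with this pair $(A,A')$; in that case $u-y\ge\eta$. Compare each bad $y\ge\eta/8$ with $y+\eta/2$, and each bad $y<\eta/8$ with all points of $[3\eta/8,\eta/2]$. In both comparisons \eqref{eq:gain} applies, and the second factor changes by a bounded ratio. The first factor changes by a bounded ratio in the first comparison. For the second, its integral over $(0,\eta/8)$ is at most $C/\alpha(A')$ times its integral over $[3\eta/8,\eta/2]$. So the bad values have conditional probability $O(n^{-3}/h)$. When $A=\varnothing$, the same argument applies without $u$ and the second factor. Summing over the pairs completes the proof.
\end{proof}

Next I define the Gaussian model. Fix an integer $M\ge M_0+1$, and put
\[ L=\lceil\beta^5\rceil,\qquad \kappa=\alpha'(x_0)h,\qquad \rho(\Delta)=(\Delta+n^{-5})^{-1}. \]
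Note that $e^{-\beta/12}\le\kappa\le\beta e^{-\beta/12}$. A {\em path} is a left-continuous step function $g$ on $[-L,L]$ with jumps $t_1<\cdots<t_K$ and levels $y_0<\cdots<y_K$, where
\begin{equation}
\label{eq:box}
|y_0+L|\le M,\qquad |y_K-L|\le M.
\end{equation}
Write $r(t)=g(t)-t$. Let $W$ be a Brownian motion with $W(-L)=0$, and let $B(t)=W(t)-(t+L)W(L)/(2L)$ be its bridge. For a probability measure $\nu$ on the square \eqref{eq:box}, let $\Gamma=\Gamma_{\nu,W}$ be the probability measure on paths given, for $K\ge1$, by
\begin{equation}
\label{eq:gibbs}
\frac{e^{H(g;W)}}{\mathcal Z(W)}\,\kappa^K\prod_{j=1}^K\rho(y_j-y_{j-1})\;dt_1\cdots dt_K\,dy_1\cdots dy_{K-1}\,\nu(dy_0,dy_K).
\end{equation}
Here $\mathcal Z(W)$ is the normalizing constant and, with $\bar r$ the mean of $r$ over $[-L,L]$,
\[ H(g;W)=-\frac\beta2\int r^2+\sqrt\beta\int r\,dB=-\frac\beta2\int r^2+\sqrt\beta\int(r-\bar r)\,dW. \]
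All integrands have bounded variation, so the stochastic integrals are defined pathwise.

To obtain a path from $\lambda$, define $x(t)$ by $\int_{x_0}^{x(t)}\alpha'=\kappa t$, and let $I=[x(-L),x(L))$. Conditions~F and~P give, uniformly for $|t|\le L$,
\begin{equation}
\label{eq:linear}
x'(t)=h\{1+O(n^{-c})\},\qquad f^\star(x(t))=a-bht+O(hn^{-c}).
\end{equation}
Retain each atom of $J$ in $I$, of size $bh\Delta$ say, independently with probability $\Delta\rho(\Delta)$. Let $J_2$ consist of the deleted atoms, let $J_1=J-J_2$, and let $\lambda_1(x)=J_1([x,\infty))$. This randomization is included in $\tilde\Pi$. Finally, define $v$ and $g$ by
\[ \frac{N(I)}{nF^\star(I)}=1+\frac{bhv}{a},\qquad g(t)=v+\frac{a-\lambda_1(x(t))}{bh}. \]

\begin{lem}
\label{lem:reduce}
On an extension of the probability space of the data, there are a Brownian motion $W$ and a random $\nu$, independent of $W$, such that the following hold on an overwhelming event.
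\begin{itemize}
\item[(i)] The law of $g$ under $\tilde\Pi$ is within total variation distance $O(n^{-c})$ of $\Gamma_{\nu,W}$.
\item[(ii)] With $\tilde\Pi$-probability $1-O(n^{-c})$, the mass of $J_2$ is at most $n^{-2}$, $|T-1|\le n^{-2/5}$, and $|f(x(t))-a+bh\,g(t)|\le bh/\beta$ for all $|t|\le L$.
\end{itemize}
Moreover, $\E\,\Gamma\{|r(t)|>M\}=O(n^{-c})$, uniformly for $|t|\le L$.
\end{lem}

\begin{proof}
By Bernstein's inequality, $|v|\le CL^{-1/2}$ on an overwhelming event. Given the latent scales $\mu_1,\ldots,\mu_n$ of the observations, $G$ is, under $\tilde\Pi$, a gamma process with shape $\alpha+\sum_i\delta_{\mu_i}$ and rate $n$. An atom of $J$ contributes at most the smaller of its size and $bhn^{-5}$ to the expected mass of $J_2$. The atoms at the $\mu_i$ therefore contribute $O(n^{-4})$, and the others contribute $O(n^{-5}\log n)$. Markov's and Chebyshev's inequalities and Lemma~\ref{lem:prelim} now give (ii). They also give $\E\,\tilde\Pi\{|r(t)|>M\}=O(n^{-c})$, so the last assertion will follow from~(i).

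To prove (i), we may condition on \eqref{eq:box} and on $J_2$ having mass at most $n^{-2}$. Then $\lambda_1\ge a/2$ wherever $\lambda_1\ne\lambda$, so replacing $J$ by $J_1$ changes $e^{-(n-1)T}\prod_i\lambda(X_i)$ by a factor $1+O(n^{-1})$. Under the prior, $J_2$, $J_1|_I$ and $J|_{I^c}$ are independent, and the atoms $(t,\Delta)$ of $J_1|_I$ form a Poisson process with the finite intensity $\kappa\rho(\Delta)e^{-x(t)bh\Delta}\,dt\,d\Delta$. So, up to a constant and the factor $1+O(n^{-1})$, the weight of $J_1$ is
\[ \kappa^K\prod_j\rho(\Delta_j)\;e^{\Lambda(\lambda_1)+G(I^c)} \]
with respect to $\prod_jdt_j\,d\Delta_j$ and the prior law of $J|_{I^c}$. Outside $I$, the function $\lambda_1$ depends on $J_1|_I$ only through $y_K-y_0$. Integrating out $J|_{I^c}$ thus gives a measure of the form \eqref{eq:gibbs}, with $H$ replaced by
\[ \Lambda_I=\int_I\log(\lambda_1/a)\,dN-n\int_I(\lambda_1-a). \]
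The resulting $\nu$ depends only on the observations outside $I$, which determine $N(I)$. If the bound on $v$ fails, or if $\nu$ cannot be normalized, use a fixed $\nu$ instead.

Given the observations outside $I$, those inside are independent with law $P=F^\star(\cdot\mid I)$. Write $N|_I=N(I)P+\tilde N$ and $w=v-g$. Then $\lambda_1(x(t))=a+bhw(t)$, where $w$ is monotone and $|w|\le2L$. By \eqref{eq:linear} and a Taylor expansion, the part of $\Lambda_I$ not involving $\tilde N$ is
\begin{align*}
&n\int\Bigl\{\Bigl(1+\frac{bhv}a\Bigr)f^\star(x(t))\log\Bigl(1+\frac{bhw}a\Bigr)-bhw\Bigr\}x'(t)\,dt\\
&\qquad=\beta\int\{(v-t)w-w^2/2\}\,dt+O(n^{-c})=-\frac\beta2\int r^2+\text{const}+O(n^{-c}),
\end{align*}
uniformly over paths, where the constant does not depend on $g$.

For the other part, apply \eqref{eq:kmt} conditionally on the observations outside $I$. This gives a bridge $B_0$ independent of them. Set $B(t)=-\sqrt{2L}\,B_0\{(t+L)/(2L)\}$, and obtain $W$ by adding an independent Gaussian linear term. We have $P([x(-L),x(t)])=(t+L)/(2L)+O(n^{-c})$ and $N(I)=2Lnha\{1+O(n^{-c})\}$. Together with the Brownian modulus of continuity, these show that, on an overwhelming event,
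\[ \sup_{|t|\le L}\bigl|(bh/a)\tilde N([x(-L),x(t)])+\sqrt\beta\,B(t)\bigr|=O(n^{-c}),\qquad \sup|B|\le L. \]
The function $(a/bh)\log(1+bhw/a)-w$ has total variation $O(n^{-c})$, and $w$ has total variation $O(L)$. Integration by parts gives, uniformly over paths,
\[ \int_I\log(\lambda_1/a)\,d\tilde N=-\sqrt\beta\int w\,dB+O(n^{-c})=\sqrt\beta\int r\,dB+\text{const}+O(n^{-c}). \]
Hence $\Lambda_I=H+\text{const}+O(n^{-c})$, which proves (i).
\end{proof}

\subsection{Properties of the Gaussian model}
\label{SS:gibbs}

From now on, $\av{\cdot}$ averages over independent draws from $\Gamma$. A {\em step} of a path is an interval $(t_j,t_{j+1}]$ between consecutive jumps. It has level $y_j$, length $\ell_j$ and midpoint $m_j$. Call a path {\em $(R,\eps)$-regular} if $[-R,R]$ is covered by steps, and each step meeting $[-R,R]$ has $|\ell_j-1|\le\eps$ and $|y_j-m_j|\le\eps$.

Let $S$ be an integer with $M<S\le L$, and condition on $g$ outside $(-S,S)$, where $|r(\pm S)|\le M$. The law of the remaining part has the form \eqref{eq:gibbs} on $[-S,S]$, with fixed boundary values and the same $B$. If this part has $K$ jumps, define its {\em energy} as
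\[ \En=\frac12\int_{-S}^Sr^2+\frac K{12}. \]
The total rise $D=g(S)-g(-S)$ is at least 1, so some jump has size at least $1/K$. Also, $\int_0^D\rho\le C\beta$. Therefore
\begin{equation}
\label{eq:mass}
\kappa^K\int\prod_j\rho(y_j-y_{j-1})\,dt\,dy\le\kappa^K\frac{(2S)^K}{K!}K^2(C\beta)^{K-1}\le(CS\beta^2)^Ke^{-\beta K/12}.
\end{equation}

\begin{lem}[Regularity]
\label{lem:regular}
For fixed $R,\eps>0$, $\E\,\Gamma\{g\text{ is not $(R,\eps)$-regular}\}=O(n^{-c})$.
\end{lem}

\begin{proof}
Fix a large $S$ and a small $\delta\in(0,1)$, and condition as above; Lemma~\ref{lem:reduce} allows us to assume $|r(\pm S)|\le M$. Let $\En^*$ be the infimum of the energy for the given boundary values. The path equal to $\lceil t\rceil-1/2$ on $(-S+M,S-M]$, and to the boundary values elsewhere, shows that $\En^*\le S/4+C$.

I first show that $\En\le\En^*+5\delta$ with high probability. The integral $|\int_{-S}^Sr\,dB|$ is at most $CS$ times the oscillation of $B$ on $[-S,S]$. So, on an overwhelming event, the noise term in $H$ is at most $\delta\beta$ in absolute value for all paths. Choose a path with energy at most $\En^*+\delta$. It has $K\le CS$ jumps. The paths with $K$ jumps form a product of two simplices, on which $\En$ is Lipschitz and $\prod\rho$ is bounded below. Shrinking this product towards the chosen path by a small fixed factor gives a set of volume at least $c$ on which $\En\le\En^*+2\delta$. Hence the conditional normalizing constant is at least $ce^{-\beta(\En^*+3\delta)}$. By \eqref{eq:mass}, the paths with $\En>\En^*+5\delta$ have total weight at most
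\[ e^{\delta\beta}\sum_K(CS\beta^2)^K\exp\bigl[-\beta\max\{\En^*+5\delta,K/12\}\bigr]\le\beta^{O(1)}e^{-\beta(\En^*+4\delta)}, \]
as is seen by splitting the sum at $K=24(\En^*+5\delta)$. Their probability is thus $O(n^{-c})$.

It remains to show that a path with $\En\le\En^*+5\delta$ is regular. Its jumps divide $[-S,S]$ into $K+1$ pieces. Using the notation for steps also for the two end pieces, put
\[ e_j=\tfrac1{24}(\ell_j-1)^2(\ell_j+2)+\tfrac12\ell_j(y_j-m_j)^2. \]
Direct integration gives $\En=S/4-1/12+\sum_je_j$, so $\sum_je_j\le C$. In particular, the pieces have length at most $C$. Thus each of $[-S,-S/2]$ and $[S/2,S]$ contains a step with $e_j\le C/S$. For large $S$, such a step satisfies $t_j<y_j<t_{j+1}$. Let $D'\ge S$ be the length of the stretch between these two steps. Replace the path there by $\lceil D'\rceil$ steps of equal length, each with level equal to its midpoint. The new path is increasing, and its new steps contribute at most $1/S$ to $\sum_je_j$. Since its energy is at least $\En^*$, the old steps in the stretch contributed at most $5\delta+1/S$. This implies $(R,\eps)$-regularity if $S>2R$ is large enough and $\delta$ is small enough.
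\end{proof}

Let $\tau_sg(t)=g(t+s)-s$. For fixed $R$, let $\Gamma_s$ be the law under $\Gamma$ of the restriction of $\tau_sg$ to $[-R,R]$. This is a random probability measure.

\begin{lem}[Stationarity]
\label{lem:shift}
Fix $R$ and $S$. For each $|s|\le S$ there is a random probability measure $\Gamma_s'$, with the same distribution as $\Gamma_0$, such that $\E\|\Gamma_s-\Gamma_s'\|_{\rm TV}=O(\beta^{-1})$, uniformly in $s$.
\end{lem}

\begin{proof}
Let $\En$ be the energy on the whole of $[-L,L]$, and let $\omega=\sup|W|$. The noise term in $H$ is at most $C\sqrt\beta L\omega$ in absolute value. Consider the paths with one jump in each of the $2L$ unit intervals, and one intermediate level in each of $2L-1$ equal parts of $(y_0,y_K)$. They have bounded $r$ and bounded jumps, and they show that $\mathcal Z(W)\ge\exp(-C\beta L-C\sqrt\beta L\omega)$. Together with \eqref{eq:mass}, this implies that $\log\mathcal Z(W)$ is integrable and that $\av{e^{\beta\En/2}}\le\exp(C\beta L+C\sqrt\beta L\omega)$. By Jensen's inequality and $\E\omega\le C\sqrt L$,
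\begin{equation}
\label{eq:moment}
\beta\,\E\av{\En}\le C\beta^{1/2}L^{3/2}.
\end{equation}

Fix a smooth function $\psi$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Let $\phi_s(t)=t-s\psi(t/L)$, and deform both the path and the noise:
\[ g^s=\phi_s\circ g\circ\phi_s^{-1},\qquad W^s(\phi_s(t))=\int_{-L}^t(\phi_s')^{1/2}\,dW. \]
The map $g\mapsto g^s$ applies $\phi_s$ to all jump locations and levels. It is a bijection of the paths that fixes the boundary values. The process $W^s$ is again a Brownian motion independent of $\nu$. Let $\tilde\Gamma^s$ be the law of $g$ for which $g^s$ has law $\Gamma_{\nu,W^s}$. By a change of variables, $d\tilde\Gamma^s/d\Gamma=e^{D_s}\mathcal Z(W)/\mathcal Z(W^s)$, where
\begin{align*}
D_s={}&H(g^s;W^s)-H(g;W)+\sum_{j=1}^K\log\phi_s'(t_j)+\sum_{j=1}^{K-1}\log\phi_s'(y_j)\\
&+\sum_{j=1}^K\log\frac{\rho\{\phi_s(y_j)-\phi_s(y_{j-1})\}}{\rho(y_j-y_{j-1})}.
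\end{align*}
Since $\psi(\cdot/L)$ has Lipschitz constant $C/L$, each term of the three sums has second derivative in $s$ bounded by $CL^{-2}$. Put $r_s=\phi_s\circ g-\phi_s$ and $\bar r_s=(2L)^{-1}\int r_s\phi_s'$. Then
\[ H(g^s;W^s)=-\frac\beta2\int r_s^2\phi_s'+\sqrt\beta\int(r_s-\bar r_s)(\phi_s')^{1/2}\,dW. \]
Both $r_s$ and $\phi_s'$ are affine in $s$, with $|r_s|\le2|r|$, $|\partial_sr_s|\le C|r|/L$ and $|\partial_s\phi_s'|\le C/L$. So the first integral has second derivative bounded by $CL^{-2}\int r^2$. For the second integral, let $\|\cdot\|$ be the supremum norm plus the total variation, which is submultiplicative. Since $g$ is monotone, we have, for $i=0,1,2$,
\[ \|\partial_s^ir_s\|+|\partial_s^i\bar r_s|\le CL^{1-i},\qquad \|\partial_s^i(\phi_s')^{1/2}\|\le CL^{-i}. \]
The second derivative of the integrand thus has norm at most $C/L$. Altogether,
\begin{equation}
\label{eq:second}
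\sup_{|s|\le S}|\partial_s^2D_s|\le C\bigl(\beta\En L^{-2}+\sqrt\beta\,\omega L^{-1}\bigr).
\end{equation}

The key point is that $\E\log\mathcal Z(W^s)=\E\log\mathcal Z(W)$, so the normalizing constants drop out of the expected Kullback--Leibler divergences. Since $D_0=0$, \eqref{eq:moment} and \eqref{eq:second} give
\[ \E\,\mathrm{KL}(\Gamma\,\|\,\tilde\Gamma^s)+\E\,\mathrm{KL}(\Gamma\,\|\,\tilde\Gamma^{-s})=-\E\av{D_s+D_{-s}}\le CS^2(\beta/L)^{1/2}=O(\beta^{-2}). \]
By Pinsker's inequality, the law of $g^s$ under $\Gamma$ is at expected total variation distance $O(\beta^{-1})$ from $\Gamma_{\nu,W^s}$. Finally, $g^s=\tau_sg$ on $[-R,R]$ whenever $|r(\pm(R+S))|\le M$, which fails with expected probability $O(n^{-c})$. So we can take $\Gamma_s'$ to be the law of $g|_{[-R,R]}$ under $\Gamma_{\nu,W^s}$.
\end{proof}

For two paths $g,g'$ and a jump $t$ of $g$, let $d(t)$ be the smaller of $1/4$ and the distance from $t$ to the nearest jump of $g'$. Let $d_R(g,g')$ be the maximum of $d(t)$ over the jumps of $g$ in $[-R,R]$, or zero if there are none.

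\begin{lem}[Common knots]
\label{lem:pin}
For every fixed $R$, $\E\av{d_R(g,g')}=o(\beta^{-1/2})$.
\end{lem}

\begin{proof}
Fix an integer $S>R+1$. Let $w_g$ equal $r$ minus its mean over $[-S,S]$ on that interval, and zero elsewhere. Put $V(g)=\int w_g\,dW$. Because $w_g$ integrates to zero, the covariance of $V(g)$ and $H(g';W)$ is $\sqrt\beta\int w_gw_{g'}$. Applying \eqref{eq:ibp} given $\nu$, and symmetrizing,
\begin{equation}
\label{eq:overlap}
\frac{\sqrt\beta}2\,\E\av{\int(w_g-w_{g'})^2}=\E\av{V(g)}.
\end{equation}

Consider the right side. If $g$ is an exact unit staircase, with all $\ell_j=1$ and $y_j=m_j$, then $w_g$ is a sawtooth of period one. In that case $V(g)$ is the integral over $[0,1]$ of one tooth against a sum of $2S$ independent Brownian motions. The supremum of $V$ over exact staircases therefore has expectation at most $C\sqrt S$. The jumps and levels of an $(S+1,\eps)$-regular path that affect $V$ are within $O(\eps)$ of those of an exact staircase. By the continuity of $W$ and dominated convergence, the expected supremum of $V$ over these paths is at most $C\sqrt S+1$ for small fixed $\eps$. For any path, $|V|$ is at most $CL$ times the oscillation of $W$ on $[-S,S]$. So the irregular paths contribute $o(1)$, by Lemma~\ref{lem:regular} and the Cauchy--Schwarz inequality. Hence $\limsup_n\E\av{V}\le C\sqrt S$.

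For the left side, let $g$ be $(S+1,1/10)$-regular. Its jumps in $[-S+1,S-1]$ have size at least $1/2$ and are more than $1/2$ apart. If $t$ is one of them, then $w_g-w_{g'}$ is constant on each of $(t-d(t),t)$ and $(t,t+d(t))$, with values differing by at least $1/2$. Summing over these jumps,
\[ \int(w_g-w_{g'})^2\ge\frac18\sum_td(t)\ge\frac1{16R}\int_{|s|\le S-R-1}d_R(\tau_sg,\tau_sg')\,ds. \]
By Lemma~\ref{lem:shift}, used on $[-R-1,R+1]$, we have $\E\av{d_R(\tau_sg,\tau_sg')}=\E\av{d_R(g,g')}+O(\beta^{-1})$. So \eqref{eq:overlap} and Lemma~\ref{lem:regular} imply
\[ \limsup_{n\to\infty}\sqrt\beta\,\E\av{d_R(g,g')}\le\frac{CR\sqrt S}{S-R-1}. \]
Now let $S\to\infty$.
\end{proof}

The last property concerns the levels. For each step, define
\[ \hat y_j=m_j+\frac{B(t_{j+1})-B(t_j)}{\ell_j\sqrt\beta},\qquad N_j=\sqrt\beta\,(y_j-\hat y_j). \]

\begin{lem}[Normal levels]
\label{lem:normal}
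Fix $R,\eps>0$. On an overwhelming event, the joint law under $\Gamma$ of the jump locations and the $N_j$ for the steps meeting $[-R,R]$ changes by at most $\eps$ in total variation if, given the locations, these $N_j$ are replaced by independent standard normals.
\end{lem}

\begin{proof}
Fix a small $\delta\le1/10$. On an overwhelming event, the $(R+3,\delta)$-regular paths have $\Gamma$-probability at least $1-\delta$, and the oscillation of $B$ on $[-R-3,R+3]$ is at most $\sqrt\beta/10$. Enlarge the set of regular paths by letting the levels of the steps meeting $[-R,R]$ range over the cube $\{|y_j-m_j|\le1/4\}$. Condition on this enlarged set and on all the other coordinates. The cube has bounded dimension, and the conditional density on it is proportional to
\[ \prod_j\rho(y_j-y_{j-1})\;\exp\Bigl\{-\frac\beta2\sum_j\ell_j(y_j-\hat y_j)^2\Bigr\}. \]
The jumps that vary over the cube have sizes in $[1/3,2]$, so the logarithm of the product is Lipschitz, uniformly in $n$. Also, $|\hat y_j-m_j|\le1/8$. It follows that the law of $(\ell_j^{1/2}N_j)_j$ converges in total variation to the standard normal law, uniformly in the conditioning. Since $|\ell_j-1|\le\delta$, the claim holds for small $\delta$.
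\end{proof}

\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{SS:bvm}

Given $s$, relabel the steps of a path so that $m_0\le s<m_1$, and let $P_s$ be the law under $\Gamma$ of
\[ \bigl(m_j-s,\ \sqrt\beta\,(y_j-m_j)\bigr)_{|j|\le k}. \]
The vector is set to zero unless these steps exist and lie in $(s-2k-3,s+2k+3)$. I will show that $P_0$ converges in distribution to $\mathcal N(U,Z)$. Let $\chi$ be a bounded function of a probability measure that is Lipschitz for the bounded Lipschitz metric. By Lemma~\ref{lem:shift}, for each fixed integer $R$,
\begin{equation}
\label{eq:average}
\E\chi(P_0)=\E\,\frac1{2R}\int_{-R}^R\chi(P_s)\,ds+o(1).
\end{equation}

Draw a reference path $g^\circ$ from $\Gamma$, and let $\vartheta_n$ be the fractional part of the midpoint of its step containing zero. By Lemmas~\ref{lem:regular} and~\ref{lem:pin}, the steps of a second draw are, on any fixed interval, within $o_P(1)$ of the unit intervals centered on $\vartheta_n+\ZZ$. On such an interval, the increments of $B$ and $W$ differ by $o_P(1)$. For $i\in\ZZ$ and $\vartheta\in[0,1]$, put
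\[ Y_i(\vartheta)=\bigl(W(\vartheta+i+j+\tfrac12)-W(\vartheta+i+j-\tfrac12)\bigr)_{|j|\le k}. \]
Since $\sqrt\beta(y_j-m_j)=\{B(t_{j+1})-B(t_j)\}/\ell_j+N_j$, Lemma~\ref{lem:normal} shows that the bounded Lipschitz distance between $P_{\vartheta_n+i+u}$ and $\mathcal N(u,Y_i(\vartheta_n))$ is $o_P(1)$. This holds uniformly over $|i|\le R$ and $u$ in any compact subset of $(0,1)$. Let $\bar\chi(z)=\int_0^1\chi(\mathcal N(u,z))\,du$, a bounded Lipschitz function. Then \eqref{eq:average} gives
\[ \limsup_{n\to\infty}\bigl|\E\chi(P_0)-\E\bar\chi(Z)\bigr|\le\E\sup_{\vartheta\in[0,1]}\Bigl|\frac1{2R}\sum_{i=-R}^{R-1}\bar\chi(Y_i(\vartheta))-\E\bar\chi(Z)\Bigr|+\frac{\sup|\chi|}R. \]
The supremum accounts for the dependence of $\vartheta_n$ on $W$, and the right side does not depend on $n$. For fixed $\vartheta$, the $Y_i(\vartheta)$ are standard normal vectors and form a $2k$-dependent sequence, so the average converges in $L_1$ to $\E\bar\chi(Z)$ as $R\to\infty$. Moreover, $\E\sup_{|\vartheta-\vartheta'|\le\delta}|Y_i(\vartheta)-Y_i(\vartheta')|$ does not depend on $i$ and vanishes as $\delta\to0$. Comparison with a finite grid of values of $\vartheta$ shows that the right side tends to zero as $R\to\infty$. Hence $P_0\to\mathcal N(U,Z)$ in distribution.

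It remains to return to $f$, using Lemma~\ref{lem:reduce}. If $g$ is regular on a large fixed interval, then its jumps there give atoms of $\theta$ with mass of order $h$, whereas the deleted atoms have mass $O(n^{-2})$. So the knots there are exactly the points $x(t_j)$. By \eqref{eq:linear}, the midpoints between them are $x_0+hm_j+O(hn^{-c})$. The two labelings agree with probability tending to one, because $U$ has no atom at 0 or~1. Finally, \eqref{eq:linear} and Lemma~\ref{lem:reduce}(ii) give
\[ \sigma^{-1}\{f(u_j)-f^\star(u_j)\}=-\sqrt\beta\,(y_j-m_j)+O(\beta^{-1/2}). \]
The change of sign does not affect the law of the limit, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Write $E_j=\{f(u_j)-f^\star(u_j)\}/\sigma$ and $w=(x_0-u_0)/(u_1-u_0)$. When $u_1-u_0\le2h$, Condition~F and \eqref{eq:polygon} give
\begin{align*}
\sigma^{-1}\{\bar f(x_0)-f^\star(x_0)\}&=(1-w)E_0+wE_1+O(n^{-c}),\\
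h\sigma^{-1}\{\bar f'(x_0)-(f^\star)'(x_0)\}&=\frac h{u_1-u_0}(E_1-E_0)+O(n^{-c}).
\end{align*}
The main terms are functions of \eqref{eq:vector} that are continuous on the support of $\mathcal N(U,Z)$. By Theorem~\ref{thm:bvm}, the two posterior laws converge in distribution to
\[ \nm\bigl((1-U)Z_0+UZ_1,\ (1-U)^2+U^2\bigr)\quad\text{and}\quad\nm(Z_1-Z_0,\ 2). \]
Each has the form $\nm(sZ',s^2)$ with $s>0$, where $Z'$ is standard normal given $U$. Quantiles are continuous at such laws. So the endpoints of each credible interval, centered at the true value and rescaled, converge jointly to $s(Z'+z_p)$ and $s(Z'+z_q)$. This gives the limiting length, and the limiting coverage $\prob(-z_q\le Z'\le-z_p)=q-p$. \qed

\subsection{Proof of Theorem~\ref{thm:raw}}

Let $\xi_p(t)$ be the $p$-quantile of $g(t)$ under $\Gamma$. By Lemma~\ref{lem:reduce}, for fixed $p$ and small fixed $\eps>0$, on an overwhelming event,
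\begin{equation}
\label{eq:transfer}
\xi_{1-p-\eps}(0)-\beta^{-1}\le\frac{a-Q_n(p)}{bh}\le\xi_{1-p+\eps}(0)+\beta^{-1}.
\end{equation}
Write $\hat y(g,t)$ for the value of $\hat y_j$ on the step of $g$ containing $t$. As before, $g^\circ$ is a reference draw from $\Gamma$, and $\prob$ and $\E$ include this draw.

\begin{lem}
\label{lem:quantile}
Fix $R$ and $0<\eps\le1/10$. There are an event $\Omega$ of probability $1-o(\beta^{-1/2})$ and a random variable $\zeta\ge0$ with $\E\zeta\to0$ for which the following holds. On $\Omega$, the path $g^\circ$ is $(R+3,\eps)$-regular, and
\begin{equation}
\label{eq:quantile}
z_{p-4\eps}-\zeta\le\sqrt\beta\,\{\xi_p(t)-\hat y(g^\circ,t)\}\le z_{p+4\eps}+\zeta
\end{equation}
for all $p\in(4\eps,1-4\eps)$ and all $|t|\le R$ farther than $\zeta\beta^{-1/2}$ from the jumps of $g^\circ$.
\end{lem}

\begin{proof}
Let $\delta=\eps^{-1}\int d_{R+2}(g^\circ,g)\,\Gamma(dg)$, so that $\E\delta=o(\beta^{-1/2})$ by Lemma~\ref{lem:pin}. Let $\Omega$ be the event that $\delta\le1/10$, that $g^\circ$ is $(R+3,\eps)$-regular, that such paths have $\Gamma$-probability at least $1-\eps$, and that the conclusion of Lemma~\ref{lem:normal} holds. By Markov's inequality and Lemma~\ref{lem:regular}, $\Omega$ has the stated probability.

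On $\Omega$, a draw $g$ is regular and satisfies $d_{R+2}(g^\circ,g)\le\delta$ with $\Gamma$-probability at least $1-2\eps$. Take such a $g$, and let $t$ be farther than $\delta$ from the jumps of $g^\circ$. Each endpoint of the step of $g^\circ$ containing $t$ is within $\delta$ of a jump of $g$. These two jumps lie on opposite sides of $t$ and are at most $1.3$ apart, so they are consecutive. Let $\varpi$ be the modulus of continuity of $B$ on $[-R-3,R+3]$. Subadditivity gives $\delta\varpi(2)\le C\varpi(\delta)$, and hence
\[ \sqrt\beta\,|\hat y(g,t)-\hat y(g^\circ,t)|\le\zeta:=\sqrt\beta\,\delta+C\varpi(\delta\wedge1). \]
Since $\E\delta=o(\beta^{-1/2})$, and $\varpi(u)\to0$ in $L_2$ as $u\to0$, uniformly in $n$, we have $\E\zeta\to0$. By Lemma~\ref{lem:normal}, the distribution function of $\sqrt\beta\{g(t)-\hat y(g^\circ,t)\}$ under $\Gamma$, evaluated at $z$, lies between $\Phi(z-\zeta)-3\eps$ and $\Phi(z+\zeta)+3\eps$. This implies \eqref{eq:quantile}.
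\end{proof}

I begin with \eqref{eq:shape} and \eqref{eq:center}. By the convergence of $P_0$ in Section~\ref{SS:bvm} and Lemma~\ref{lem:regular}, the midpoint of the step of $g^\circ$ containing zero converges in distribution to $\unif(-1/2,1/2)$. The same is true of $\hat y(g^\circ,0)$, and the distance from zero to the jumps of $g^\circ$ has an almost surely positive limit in distribution. So \eqref{eq:quantile} applies at $t=0$ with probability tending to one. Since $\eps$ is arbitrary, \eqref{eq:transfer} gives, for every $p\in(0,1)$,
\[ Q_n(p)=a-bh\,\hat y(g^\circ,0)+\sigma\{z_p+o_P(1)\}. \]
Thus all quantiles of the posterior of $\{f(x_0)-\hat f_n\}/\sigma$ converge to the standard normal ones, which implies \eqref{eq:shape}. Taking $p=1/2$ and using $bh=2\sigma\sqrt{\log n}$ gives \eqref{eq:center}.

For \eqref{eq:coverage}, let $w=\pm\beta^{-1}$ and define the events
\[ \mathcal A_t(p,q)=\{\xi_p(t)-w\le t\le\xi_q(t)+w\}. \]
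By \eqref{eq:transfer} and the identity $z_{1-p}-z_{1-q}=z_q-z_p$, it suffices to prove, for all $p<q$ and both signs of $w$, that
\begin{equation}
\label{eq:local}
\sqrt\beta\,\prob\{\mathcal A_0(p,q)\}\to z_q-z_p.
\end{equation}
Fix $R$ and a small $\eps$. By Lemma~\ref{lem:shift}, $\|\Gamma_t-\Gamma_t'\|_{\rm TV}<\eps$ except with probability $O(\beta^{-1})$, uniformly for $|t|\le R$. Let $\mathcal L^\pm$ be the Lebesgue measure of the set of $t\in[-R,R]$ at which $\mathcal A_t(p\mp\eps,q\pm\eps)$ occurs. Comparing the quantiles of $\Gamma_t$ and $\Gamma_t'$, and averaging over $t$,
\begin{equation}
\label{eq:sandwich}
\frac{\E\mathcal L^-}{2R}-O(\beta^{-1})\le\prob\{\mathcal A_0(p,q)\}\le\frac{\E\mathcal L^+}{2R}+O(\beta^{-1}).
\end{equation}

On $\Omega$, at most $2R/(1-\eps)+2$ steps of $g^\circ$ meet $[-R,R]$. By \eqref{eq:quantile}, a point of such a step that is counted in $\mathcal L^+$ lies either within $\zeta\beta^{-1/2}$ of an endpoint, or in
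\[ \hat y_j+\beta^{-1/2}\bigl[z_{p-5\eps}-\zeta-\beta^{-1/2},\ z_{q+5\eps}+\zeta+\beta^{-1/2}\bigr]. \]
Since $\E\zeta\to0$ and $\prob(\Omega^c)=o(\beta^{-1/2})$,
\[ \limsup_{n\to\infty}\sqrt\beta\,\E\mathcal L^+\le\Bigl(\frac{2R}{1-\eps}+2\Bigr)(z_{q+5\eps}-z_{p-5\eps}). \]
In the other direction, with probability tending to one, $\Omega$ occurs, $\zeta\le\eps$, and $|\hat y_j-m_j|\le1/8$ for all steps of $g^\circ$ contained in $[-R,R]$. There are then at least $2R/(1+\eps)-2$ such steps. Each contains the interval $\hat y_j+\beta^{-1/2}[z_{p+5\eps}+2\eps,\ z_{q-5\eps}-2\eps]$, at distance at least $1/4$ from its endpoints. By \eqref{eq:quantile}, all of this interval is counted in $\mathcal L^-$. Therefore
\[ \liminf_{n\to\infty}\sqrt\beta\,\E\mathcal L^-\ge\Bigl(\frac{2R}{1+\eps}-2\Bigr)(z_{q-5\eps}-z_{p+5\eps}-4\eps). \]
Substituting in \eqref{eq:sandwich}, and letting $R\to\infty$ and $\eps\to0$, proves \eqref{eq:local}. Since $\sqrt\beta=2\sqrt{\log n}$, this gives \eqref{eq:coverage}. \qed

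\section{Conclusion}
\label{S:discuss}

The Dirichlet process mixture posterior measures the sampling error in a monotone density correctly, but only at the midpoints of its steps. Its draws agree on where those steps are, so averaging over them does not smooth out the staircase. This gives a large-sample account of the roughness and under-coverage observed by \citet{martin}. It also explains why a shorter interval can cover more often: joining the midpoints removes the bias, and the remaining posterior spread is exactly right.

The results have limits. They hold for a fixed density and a fixed interior point with negative derivative, and make no claim of uniformity over all monotone densities. The approximations are governed by powers of $\log n$, so \eqref{eq:coverage} should not be read as a numerical prediction for moderate samples, and I have not studied the finite-sample performance of the interpolated intervals. The prior is also fixed, whereas Martin's experiments used a base distribution fitted to the data. That case, the coverage of his empirical prior, and simultaneous credible bands are not treated here.

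\end{document}
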